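# How Many Segments Does a Principal Curve Have?

Claude

*Autonomous unpublished manuscript*

**Abstract** – A principal curve with bounded turn minimizes the mean squared distance to a random vector under a constraint on total curvature. It is usually estimated by polygonal lines, whose number of segments is either sent to infinity or chosen by penalization. We ask whether the target has a number of segments of its own. In any dimension, for a density on a convex body that is locally bounded below, we prove that the principal curve is itself a finite polygonal line, unless it meets itself or touches the boundary between its endpoints. For a planar oval of length $L$ observed with Gaussian noise of small standard deviation $\sigma$, the best closed curve of turn $2\pi$ is a polygon with asymptotically $L/(\sqrt{30}\,\sigma)$ sides, whatever the curvature of the oval and the sampling density. The number of segments selected by penalization then stays bounded as the sample grows, and obeys the same law.

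*Index terms* – Principal curves, bounded turn, polygonal lines, second variation, model selection.

*2020 Mathematics Subject Classification*: 62G05, 49Q10, 53A04.

## 1 Introduction

### 1.1 Principal curves

When observations concentrate near a one-dimensional set that is not straight, the first principal component describes them poorly. Hastie and Stuetzle [7] proposed to replace it by a self-consistent curve. Kégl, Krzyżak, Linder and Zeger [8] gave a variational definition instead. For a random vector $X$ in $\mathbb R^d$, they minimize

$$\Delta(f)=\mathbb E[\Delta(f,X)],\qquad \Delta(f,x)=\min_s|x-f(s)|^2,$$

over curves of bounded length. Sandilya and Kulkarni [15] bound the *turn* $\mathscr K(f)$, that is, the supremum over inscribed polygonal lines of the sum of their turning angles.

In both cases the curve is estimated by a polygonal line with $k$ segments. For $n$ observations, [8] and [15] take $k$ of order $n^{1/3}$. Biau and Fischer [2] select $k$ from the data with a penalty of order $\sqrt{k/n}$, and prove oracle inequalities that balance this penalty against the error of polygonal approximation. Such inequalities do not say what the selected number of segments measures, or whether it tends to infinity. This depends on the shape of the target.

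### 1.2 The shape of constrained principal curves

The shape of minimizers has mostly been studied under length regularization. Lu and Slepčev [12] and Delattre and Fischer [4] prove that they have finite total curvature, and Slepčev [16] shows that corners can occur for smooth densities. When squared curvature is also penalized, minimizers are $C^{1,1}$ (Lu and Slepčev [13]). For bounded turn, we know of no structural result beyond the existence theorem of [15].

We show that a turn constraint produces polygons, even when the distribution is smooth. Two earlier ideas underlie the proof. The first is that rapid oscillations lower $\Delta$. This was found by Duchamp and Stuetzle [5], and Kirov and Slepčev [9] computed the second variation at $C^2$ curves to study overfitting. The second comes from shape optimization. Lachand-Robert and Peletier [10] and Lamboley and Novruzi [11] show that suitably concave functionals of planar convex sets have polygonal minimizers, by redistributing curvature within a short arc.

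The results of [11] concern twice differentiable functionals and the linear constraint of planar convexity. Here the criterion is nonsmooth, the constraint is nonlinear, and the curves may twist in any dimension. We use a family of variations that controls the turn up to third order, and we deduce from optimality that the direction of bending has bounded variation. For noisy ovals we go on to determine the number of sides.

Section 2 contains the structure theorem, Section 3 the count of sides, and Section 4 the consequences for parameter selection. All proofs are given in Section 5.

## 2 Polygonality under a turn constraint

Let $\mathcal C\subset\mathbb R^d$, $d\ge2$, be a compact convex set with nonempty interior and diameter $\delta$. Let $\mathcal F_K$ be the set of curves in $\mathcal C$ with turn at most $K$. These curves have uniformly bounded length (Alexandrov and Reshetnyak [1]; see [2, Lemma 3.1]), and the turn is lower semicontinuous. Hence $\Delta$ has a minimizer over $\mathcal F_K$, which we call a *principal curve*. In this section we assume:

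**(H)** $X$ has a density $\rho$ that vanishes outside $\mathcal C$ and is bounded away from zero on each compact subset of $\operatorname{int}\mathcal C$.

Let $f:[0,\ell]\to\mathcal C$ be parameterized by arc length, with image $\Gamma$. Its *bending set* $\Sigma$ consists of the $s\in(0,\ell)$ having no neighborhood on which $f$ is affine. Thus $f$ is a polygonal line exactly when $\Sigma$ is finite. Call $s\in(0,\ell)$ *unbranched* if $f$ maps every neighborhood of $s$ onto a neighborhood of $f(s)$ in $\Gamma$. This holds whenever $f(s)$ is visited only once.

**Theorem 2.1.** *Assume (H), let $K\ge0$, and let $f$ be a principal curve. Then $\Sigma$ does not accumulate at $0$, at $\ell$, or at any unbranched $s$ with $f(s)\in\operatorname{int}\mathcal C$. Moreover:*

1. *If $f$ is injective and meets $\partial\mathcal C$ at most at its endpoints, it is a polygonal line with finitely many segments.*
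2. *In all cases, every arc of $f$ inside $\operatorname{int}\mathcal C$ contains a straight segment.*

No smoothness or upper bound is required of $\rho$. Some spread in the data is needed, however: if $X$ is uniform on a circular arc of turn at most $K$, every principal curve contains that arc. The next result shows that arbitrarily small noise changes this, with no assumption on the minimizer.

**Corollary 2.1.** *Let $g$ be a nonconstant curve in $\operatorname{int}\mathcal C$ with turn $K_0<\pi$, and let $\mu_0$ be a probability measure whose support is the image of $g$. There is $\eta>0$ with the following property. If (H) holds, the law of $X$ is within Prokhorov distance $\eta$ of $\mu_0$, and $K_0\le K\le K_0+\eta$, then every principal curve is a polygonal line with finitely many segments.*

We do not know whether bending points can accumulate at a self-intersection, or at a contact with $\partial\mathcal C$ other than an endpoint.

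## 3 The number of sides for a noisy oval

Let $g:\mathbb R/L\mathbb Z\to\operatorname{int}\mathcal C\subset\mathbb R^2$ be a smooth simple closed curve with unit speed and curvature $c(s)>0$. Consider the model

$$X=Y+\sigma\xi, \tag{1}$$

where $Y$ has a smooth positive density $p$ with respect to arc length on $g$, and $\xi$ is an independent standard Gaussian vector.

Let $\mathcal F^\circ$ be the set of closed curves in $\mathcal C$ with turn at most $2\pi$, which is the turn of $g$. By the equality case of Fenchel's theorem (Milnor [14]), these are the boundaries of the compact convex subsets of $\mathcal C$, possibly degenerate. Minimizers of $\Delta$ over $\mathcal F^\circ$ exist by compactness, and we again call them principal curves.

**Theorem 3.1.** *In model (1), for $\sigma$ small enough, every principal curve $f_\sigma$ is a polygon. As $\sigma\to0$, uniformly over the choice of $f_\sigma$, its number of sides satisfies*

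$$k_\sigma\sim\frac{L}{\sqrt{30}\,\sigma},$$

*and all but $o(k_\sigma)$ of the sides have length $(\sqrt{30}+o(1))\sigma$. Furthermore,*

$$\Delta(f_\sigma)=\Delta(g)-\frac32\,\sigma^4\int_0^Lc^2p\,ds+o(\sigma^4). \tag{2}$$

A heuristic calculation explains the constant. Replace an arc of curvature $c$ and length $h$ by its best-fitting segment. The mean squared displacement costs $c^2h^4/720$. Since distances are measured orthogonally, the tilt saves $\sigma^2c^2h^2/12$. The difference is smallest at $h^2=30\sigma^2$, whatever the value of $c$. Thus the vertices are equally spaced, and only their angles reflect the curvature.

The classical model bias [7] moves the curve outward by $c\sigma^2/2$. By (8) below, this shift gives (2) with $1/4$ in place of $3/2$. The corners therefore account for five sixths of the amount by which the principal curve outperforms the generating curve.

We prove this law for ovals only. Its extension to open, nonconvex or spatial curves is left open.

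## 4 Consequences for parameter selection

Let $\mathcal F$ be $\mathcal F_K$ or $\mathcal F^\circ$, and assume $\mathbb E|X|^2<\infty$. Given independent copies $X_1,\dots,X_n$ of $X$, put $\Delta_n(f)=n^{-1}\sum_i\Delta(f,X_i)$. Let $\hat f_k$ minimize $\Delta_n$ over the polygonal members of $\mathcal F$ with at most $k$ segments, and let $\hat k$ minimize

$$\operatorname{crit}(k)=\Delta_n(\hat f_k)+\frac{\psi(k)}{\sqrt n},$$

where $\psi\ge0$ is strictly increasing and unbounded. All choices are taken measurable. For $\psi(k)$ a large multiple of $\sqrt k$, this is the rule of [2, Theorem 3.1] at fixed turn, without the auxiliary grid of vertices.

Let $k_-$ and $k_+$ be the infimum and supremum of the number of segments over all principal curves. A nonpolygonal curve counts as having infinitely many.

**Theorem 4.1.** *If $k_-<\infty$, then $\hat k$ is bounded in probability and*

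$$\mathbb P\{k_-\le\hat k\le k_+\}\to1\qquad(n\to\infty).$$

*In particular, in model (1) with $\mathcal F=\mathcal F^\circ$, for every $\eta>0$ and every sufficiently small fixed $\sigma$,*

$$\mathbb P\big\{|\sigma\hat k-L/\sqrt{30}|\le\eta\big\}\to1.$$

So $\hat k$ estimates a finite characteristic of the distribution, and the limit in the oval model does not depend on the constant in the penalty. The statement is asymptotic in $n$, and we do not quantify the sample size it requires.

## 5 Proofs

The letter $C$ denotes positive constants that may change from line to line.

### 5.1 Preliminary lemmas

Let $f:[0,\ell]\to\mathbb R^d$ have unit speed and turn $\kappa\in(0,\infty)$. Let $X$ have a density $\rho$ and a finite second moment.

The turn of a rectifiable curve equals the essential variation of its unit tangent for the geodesic distance on the sphere (Sullivan [17, Proposition 3.1]). Let $\vartheta(s)$ be the turn of $f|_{[0,s]}$, so that $\Sigma$ is the support of $d\vartheta$ in $(0,\ell)$. Fill each jump of $f'$ with a shortest great circle arc. This gives a unit-speed spherical path $\tau$ on $[0,\kappa]$ with $f'=\tau\circ\vartheta$ almost everywhere.

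We use a parallel frame along $\tau$ (Bishop [3]). It consists of isometries $P(\theta):\mathbb R^{d-1}\to\tau(\theta)^\perp$ solving $P'=-\tau\,\tau'^{\top}P$. The *bending direction* is the unit vector $e=P^\top\tau'$.

A *projection index* is a Borel map $S$ such that $|x-f(S(x))|^2=\Delta(f,x)$. Given a compact interval $I$, we may choose $S$ to *favor* $I$, meaning that $S(x)\in I$ whenever $I$ contains a minimizing parameter. Inside expectations we write $S=S(X)$ and $R=X-f(S)$. Set

$$V(s)=\{z\perp f'(s):S(f(s)+z)=s\},$$

$$\mathcal G(w)=\int_0^\ell\!\int_{V(s)}\big(\langle z,w'(s)\rangle-\langle w(s),f'(s)\rangle\big)^2\rho(f(s)+z)\,dz\,ds .$$

The first lemma is a one-sided version of the second variation formula of [5, 9], valid without smoothness.

**Lemma 5.1.** *Let $w:[0,\ell]\to\mathbb R^d$ be Lipschitz, with $w'$ of bounded variation. Suppose that $\Delta(f+\varepsilon w)\ge\Delta(f)-o(\varepsilon^2)$ as $\varepsilon\downarrow0$. Then $\mathbb E\langle R,w(S)\rangle\le0$. If equality holds, then $\mathcal G(w)\le\mathbb E|w(S)|^2$.*

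*Proof.* Put $q_\varepsilon(x)=\varepsilon^{-2}\big[|x-(f+\varepsilon w)(S(x))|^2-\Delta(f+\varepsilon w,x)\big]\ge0$. Then

$$\Delta(f+\varepsilon w)-\Delta(f)=-2\varepsilon\,\mathbb E\langle R,w(S)\rangle+\varepsilon^2\big(\mathbb E|w(S)|^2-\mathbb E q_\varepsilon(X)\big).$$

This gives the first claim. For the second, by Fatou's lemma, it suffices to show that $\mathbb E[\liminf q_\varepsilon(X)]\ge\mathcal G(w)$.

For almost every $s$, the maps $\tau\circ\vartheta$ and $P\circ\vartheta$ are differentiable at $s$ and $w'$ is continuous at $s$. For such an $s$ and $z\in V(s)$, put

$$B=\langle z,w'(s)\rangle-\langle w(s),f'(s)\rangle,\qquad H=1-\langle z,f''(s)\rangle .$$

Minimality of $s$ gives $H\ge0$, and $H\neq0$ for almost every $z$. With $x=f(s)+z$ and $t$ fixed, Taylor's formula gives

$$|x-(f+\varepsilon w)(s+\varepsilon t)|^2=|z-\varepsilon w(s)|^2+\varepsilon^2(Ht^2-2Bt)+o(\varepsilon^2).$$

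Taking $t=B/H$ yields $\liminf q_\varepsilon(x)\ge B^2/H$.

The map $(s,y)\mapsto f(s)+P(\vartheta(s))y$ is injective on the set where $s$ is as above and $P(\vartheta(s))y\in V(s)$. It is differentiable at each point of this set, with Jacobian $H$. The area formula applies on sets of differentiability (Federer [6, 3.1.8 and 3.2.5]). The Jacobian cancels the denominator, which leaves $\mathcal G(w)$. ∎

For a Lipschitz map $b:[0,\kappa]\to\mathbb R^{d-1}$, define

$$w_b(s)=\int_0^s(Pb)(\vartheta(r))\,dr,\qquad Q_b=\tau+Pb.$$

Then $w_b'\perp f'$ and $(f+w_b)'=Q_b\circ\vartheta$ almost everywhere.

**Lemma 5.2.** *If $|b'|\le1/2$, then*

$$\mathscr K(f+w_b)\le\operatorname{length}(Q_b/|Q_b|)\le\int_0^\kappa\big(|e+b'|+2|b|^2|b'|\big)\,d\theta .$$

*Proof.* The first inequality holds because $\vartheta$ is monotone. Next, $|Q_b|^2=1+|b|^2$ and $Q_b'=P(e+b')-\langle e,b\rangle\tau$. Put $x=|e+b'|\ge1/2$. Then

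$$\big|(Q_b/|Q_b|)'\big|^2\le\frac{x^2+|b|^2}{1+|b|^2}=x^2+\frac{|b|^2(1-x^2)}{1+|b|^2}\le x^2+2|b|^2|b'|.$$

Conclude with $\sqrt{x^2+a}\le x+a$, which holds for $a\ge0$ and $x\ge1/2$. ∎

The next lemma adapts the redistribution argument of [10, 11].

**Lemma 5.3.** *Let $f$ be a principal curve in $\mathcal F_K$, or a nondegenerate one in $\mathcal F^\circ$. Let $J$ be an open parameter interval that contains $2d+1$ points of $\Sigma$, with $f(\bar J)\subset\operatorname{int}\mathcal C$. Assume that:*

- *for some vector $e_0$, $\langle e,e_0\rangle>0$ almost everywhere on the convex hull of $\vartheta(J)$;*
- *for almost every $s\in J$, $V(s)$ contains a $(d-1)$-dimensional ball of radius $r$ on which $\rho(f(s)+\cdot)\ge\rho_0$.*

*Then $|J|\,\mathbb P\{S\in J\}\ge\rho_0r^{d+1}/C_d$, where $C_d$ depends only on $d$.*

*Proof.* Choose continuity points $t_0<\dots<t_{2d+1}$ of $\vartheta$ in $J$ such that the values $\theta_i=\vartheta(t_i)$ increase strictly. Let the function $a$ be constant on each $(\theta_{i-1},\theta_i)$ and zero elsewhere, and put $b(\theta)=\int_0^\theta ae$. The conditions

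$$\int a\,d\theta=0,\qquad b(\theta_{2d+1})=0,\qquad w_b(t_{2d+1})=0$$

are $2d$ linear equations in $2d+1$ unknowns. Fix a nonzero solution and let $w=w_b$. Then $w$ vanishes outside $J$. By the first assumption, some $b(\theta_i)$ is nonzero, so $w\ne0$.

We claim that $\Delta(f+\varepsilon w)\ge\Delta(f)-O(|\varepsilon|^3)$ for both signs of $\varepsilon$. For small $|\varepsilon|$, the curve $f+\varepsilon w$ lies in $\mathcal C$.

In $\mathcal F^\circ$ we may take $e\equiv1$. The perturbed tangent angle is $\theta+\arctan(\varepsilon b(\theta))$, up to a constant. It is increasing, so $f+\varepsilon w\in\mathcal F^\circ$.

In $\mathcal F_K$, put $b_\varepsilon(\theta)=\varepsilon b(\theta)-A|\varepsilon|^3\int_0^\theta e$. Since $|e+b_\varepsilon'|=1+\varepsilon a-A|\varepsilon|^3$, Lemma 5.2 gives

$$\mathscr K(f+w_{b_\varepsilon})\le\kappa-|\varepsilon|^3\Big(A\kappa-2\int|b|^2|b'|+o(1)\Big)\le\kappa$$

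for a large fixed $A$. This curve is within $O(|\varepsilon|^3)$ of $f+\varepsilon w$. A homothety of ratio $1-O(|\varepsilon|^3)$ about an interior point brings it into $\mathcal C$ without changing its turn. The claim follows.

Lemma 5.1, applied to $w$ and $-w$, now gives $\mathcal G(w)\le\mathbb E|w(S)|^2$. Since $w'\perp f'$, integration over the balls gives $\mathcal G(w)\ge C_d^{-1}\rho_0r^{d+1}\int|w'|^2$. By Cauchy–Schwarz, $\mathbb E|w(S)|^2\le\mathbb P\{S\in J\}\,|J|\int|w'|^2$. ∎

**Lemma 5.4.** *Every nonempty open parameter interval contains a nonempty open interval of unbranched parameters on which the turn is less than $1$.*

*Proof.* Cut $[0,\ell]$ into finitely many closed intervals $I_j$, each carrying turn less than $1$. Then $f$ is injective on each $I_j$. Start with an open subinterval $J$ of one of them.

For each $j$ in turn, either $f(J)\subset f(I_j)$, or we can shrink $J$ so that $f(J)$ misses $f(I_j)$. In the first case, $(f|_{I_j})^{-1}\circ f$ is continuous and injective on $J$, hence open. At the end, for every open $J'\subset J$, the set $f(J')\cap f(I_j)$ is open in $f(I_j)$ for all $j$. Hence $f(J')$ is open in $\Gamma$. ∎

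### 5.2 Proof of Theorem 2.1

We may assume $\kappa>0$. To apply Lemma 5.3, we must exclude rapid changes of the bending direction, which could make the sets $V(s)$ small. Let $m$ be the image of Lebesgue measure on $[0,\ell]$ under $\vartheta$.

**Lemma 5.5.** *Assume (H) and let $f$ be a principal curve. For any choice of the shortest arcs in $\tau$, there is a constant $C$ such that, for all Lipschitz $b$,*

$$\Big|\int_0^\kappa\langle e,b'\rangle\,d\theta\Big|\le C\int|b|\,dm. \tag{3}$$

The proof shows that otherwise $f$ would be self-consistent, and hence not minimal. Delattre and Fischer [4] use a related strategy to show that the multiplier of a length constraint is nonzero.

*Proof.* Let $I$ be a nondegenerate compact subinterval of an interval given by Lemma 5.4, and let $S$ favor $I$. If (3) fails, there are $b_j$ with $\int\langle e,b_j'\rangle=-1$ and $\|w_{b_j}\|_\infty\to0$.

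**Admissible directions.** Let $\gamma:[0,\ell]\to\operatorname{int}\mathcal C$ be smooth. Fix $A>0$ and $j$, and let $\varepsilon\downarrow0$. The derivative of $f+\varepsilon(\gamma+Aw_{b_j})$ runs along the path $Q_{\varepsilon Ab_j}(\theta)+\varepsilon\gamma'(s)$, where $(s,\theta)$ follows the graph of $\vartheta$ with its jumps filled.

The map $x\mapsto x/|x|$ has bounded first and second derivatives on $\{|x|\ge1/2\}$, and $Q_{\varepsilon Ab_j}$ has length at most $2\kappa$ for small $\varepsilon$. So the term $\varepsilon\gamma'$ changes the length of the normalized path by at most $C_\gamma\varepsilon$, with $C_\gamma$ independent of $A$ and $j$. By Lemma 5.2,

$$\mathscr K\big(f+\varepsilon(\gamma+Aw_{b_j})\big)\le\kappa-(A-C_\gamma)\varepsilon+O(\varepsilon^2).$$

Take $A>C_\gamma$, and then $j$ so large that $\gamma+Aw_{b_j}$ lies in $\mathcal C$. Dividing the curve by $1+\varepsilon$ preserves its turn and makes it a convex combination of curves in $\mathcal C$. Therefore

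$$f+\varepsilon\phi_j\in\mathcal F_K\ \text{ for small }\varepsilon>0,\qquad\text{where }\ \phi_j=\gamma+Aw_{b_j}-f,\quad\|\phi_j\|_\infty\le\delta .$$

**Self-consistency.** Apply Lemma 5.1 and let $j\to\infty$, to get $\mathbb E\langle R,\gamma(S)-f(S)\rangle\le0$. The map $s\mapsto\mathbb E[X|S=s]$ takes values in $\mathcal C$. It is therefore a limit of such maps $\gamma$ in $L^2$ of the law of $S$. Passing to the limit gives $\mathbb E\big|\mathbb E[R|S]\big|^2\le0$, so $\mathbb E[R|S]=0$. The second part of Lemma 5.1 then yields $\mathcal G(\phi_j)\le\delta^2$.

**Instability.** Take $\gamma=x_0\pm\phi$, where $x_0\in\operatorname{int}\mathcal C$ and $\phi(s)=r\sin(\omega s)u$, with $r>0$ small and $u$ a unit vector. Use the same $A$ and $j$ for both signs. The triangle inequality for $\sqrt{\mathcal G}$ gives $\mathcal G(\phi)\le\delta^2$ for every $\omega$. On the other hand,

$$\mathcal G(\phi)\ge\frac{r^2\omega^2}{2}\int_0^\ell\cos^2(\omega s)\,\mu_u(s)\,ds-C,\qquad \mu_u(s)=\int_{V(s)}\langle z,u\rangle^2\min\{\rho(f(s)+z),1\}\,dz .$$

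Letting $\omega\to\infty$ shows that $\mu_u=0$ almost everywhere, for each $u$.

Now let $s\in\operatorname{int}I$ be a point where $f'$ is differentiable. For $t\in I$ and $z\perp f'(s)$,

$$|f(t)-f(s)|\ge|t-s|/2,\qquad|\langle z,f(t)-f(s)\rangle|\le C_s|z|\,|t-s|^2.$$

As $s$ is unbranched, it follows that $V(s)$ contains all small normal vectors. The normal hyperplane at $f(s)$ strictly separates two points of $\mathcal C$. It therefore meets $\operatorname{int}\mathcal C$, and by convexity does so arbitrarily close to $f(s)$. By (H), the sum of $\mu_u(s)$ over an orthonormal basis is positive. This is a contradiction. ∎

*Proof of the theorem.* Extend $e$ by zero outside $[0,\kappa]$. By (3), its distributional derivative is a measure dominated by $Cm$. Thus $e$ has bounded variation and can jump only at atoms of $m$. Since $|e|=1$ on $[0,\kappa]$, it jumps at $0$ and at $\kappa$. These points are therefore atoms of $m$, which means that $f$ begins and ends with a segment.

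Suppose that $\Sigma$ accumulates at an unbranched $s_0$ with $f(s_0)\in\operatorname{int}\mathcal C$. Reversing $f$ if necessary, assume that it accumulates from the right. Put $\theta_0=\vartheta(s_0+)$ and $n_0=\tau'(\theta_0+)$.

We claim that there are $h,\eta>0$ such that $f$ is injective on $I=[s_0-h,s_0+h]$ and, for almost every $s\in(s_0,s_0+h)$,

$$\langle z,f(t)-f(s)\rangle\le0\quad\text{whenever }t\in I,\ z\perp f'(s),\ |z+n_0|\le\eta. \tag{4}$$

It suffices to show that $\langle z,f'(t)\rangle$ is nonnegative for $t<s$ and nonpositive for $t>s$. For small $h$ and $\eta$, the function $\langle z,\tau\rangle$ decreases on $[\theta_0,\vartheta(s_0+h)]$ and vanishes at $\vartheta(s)$. This settles $t>s_0$. It also settles $t<s_0$ if $\vartheta=\theta_0$ just to the left of $s_0$.

Otherwise $m(\{\theta_0\})=0$, so $\tau'$ is continuous at $\theta_0$. There are two cases.

- If $\vartheta$ is continuous at $s_0$, then $\langle z,\tau\rangle$ also decreases just to the left of $\theta_0$, which settles $t<s_0$.
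- If $\vartheta$ jumps by $\alpha\in(0,\pi]$, the great circle arc arrives at $\theta_0$ with velocity $n_0$. The value $\alpha=\pi$ is impossible, since Lemma 5.5 would also apply to the opposite half circle, which arrives with velocity $-n_0$. Hence $\langle-n_0,f'(s_0-)\rangle=\sin\alpha>0$, which settles $t<s_0$ for small $h$ and $\eta$.

In all cases the angle at $s_0$ is less than $\pi$, so $f$ is injective near $s_0$. This proves the claim.

By (4), for $\lambda>0$ and $t\in I$,

$$|f(s)+\lambda z-f(t)|^2\ge\lambda^2|z|^2+|f(t)-f(s)|^2.$$

Let $S$ favor $I$. Since $s_0$ is unbranched, $\lambda z\in V(s)$ for a fixed small $\lambda$ and almost all $s>s_0$ close to $s_0$. As $s\downarrow s_0$, $f'(s)$ tends to $\tau(\theta_0)\perp n_0$. So these vectors $\lambda z$ fill a $(d-1)$-dimensional ball of radius at least $\lambda\eta/2$, on which $\rho(f(s)+\cdot)$ is uniformly bounded below.

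Lemma 5.3, with $e_0=e(\theta_0+)$, now applies to $J=(s_0,s_0+\varepsilon)$ for every small $\varepsilon$. It bounds $\varepsilon$ below by a positive constant, which is absurd. This proves the main assertion. Assertion 1 follows by compactness, and assertion 2 from Lemma 5.4. ∎

### 5.3 Proof of Corollary 2.1

Let $\mu_j\to\mu_0$ be laws satisfying (H), and let $K_0\le K_j\to K_0$. Let $f_j$ be corresponding principal curves, with constant speed $\ell_j$ on $[0,1]$. It suffices to verify the hypotheses of assertion 1 along a subsequence.

A spherical path of length at most $K_j<\pi$ stays within distance $K_j/2$ of its midpoint. Hence

$$\ell_j\cos(K_j/2)\,|s-t|\le|f_j(s)-f_j(t)|\le\ell_j|s-t|.$$

So $f_j$ is injective, and a subsequence converges uniformly to a curve $f$ that is injective or constant. Comparison with $g$ gives $\int\Delta(f,x)\,d\mu_0=0$. Therefore $g$ is a reparameterization of an arc $f|_{[a,b]}$. By lower semicontinuity, the turn of $f_j$ on $[a,b]$ tends to $K_0$. Its turn on $[0,a]$ and on $[b,1]$ thus tends to zero.

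For large $j$, the arc $f_j([a,b])$ stays at distance at least some $r>0$ from $\partial\mathcal C$. Suppose that $f_j(t)\in\partial\mathcal C$ with $b<t<1$, and let $\nu$ be an outer unit normal there. Then $\langle\nu,f_j(t)-f_j(b)\rangle\ge r$. All unit tangents on $[b,1]$ differ by $o(1)$, so they all have a positive component along $\nu$. The curve would then leave $\mathcal C$ after time $t$. The interval $(0,a)$ is treated in the same way. ∎

### 5.4 Proof of Theorem 3.1

We consider an arbitrary family of minimizers, which gives the stated uniformity. Let $N$ be the inward unit normal of $g$, and put $\Phi(s,z)=g(s)+zN(s)$ for $|z|\le r_0$, with $r_0$ small and fixed. The Jacobian of $\Phi$ is $1-cz$. Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Laplace's method gives, uniformly on this tube,

$$\rho(\Phi(s,z))=p(s)\,\varphi_\sigma(z)\,(1-c(s)z)^{-1/2}\,(1+O(\sigma^2)). \tag{5}$$

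Moreover, $\rho(x)\le C\sigma^{-1}e^{-\Delta(g,x)/(4\sigma^2)}$ for all $x$. The complement of the tube therefore contributes only exponentially small errors.

**Step 1: convex curves as graphs.** Since $\Delta(f_\sigma)\le\Delta(g)\le2\sigma^2$, every Hausdorff limit of $f_\sigma$ is a convex curve containing $g$, hence equal to $g$.

Consider any convex curves $f$ converging to $g$ as $\sigma\to0$. Their supporting lines converge too. So they are eventually graphs $\Phi(s,u(s))$, with $\|u\|_\infty+\|u'\|_\infty\to0$. Convexity says that the tangent angle $\int_0^sc+\arctan\big(u'/(1-cu)\big)$ is nondecreasing. It follows that

$$u''\ge-c-o(1)\ \text{ as measures},\qquad u''=-c+o(1)\ \text{ on straight parts}. \tag{6}$$

At a vertex with turning angle $\alpha$, $u'$ jumps by $(1+o(1))\alpha$. By periodicity, $u'$ has total variation at most $C$.

If $|u'(s)|=a$, then by (6), $u'$ keeps its sign and satisfies $|u'|\ge a/2$ on an interval of length $a/C$ adjacent to $s$. The mean of $|u|$ over this interval is at least $a^2/C$. Thus $a^5\le C\|u\|_2^2$, and $u'^2$ is at most a constant times the Hardy–Littlewood maximal function of $u$. With $\epsilon=\max(\|u\|_2,\sigma^2)^{2/5}$, we obtain

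$$\|u'\|_2^2\le C\|u\|_2,\qquad\Lambda:=\|u'\|_\infty\le C\epsilon,\qquad\|u\|_\infty\le C\epsilon^2. \tag{7}$$

For the last bound, note that every interval of length $\epsilon$ contains a point where $|u|\le\epsilon^2$.

**Step 2: expansion of the criterion.** Let $x=\Phi(s,z)$, $a=z-u(s)$ and $\bar a=|z|+\epsilon^2$. Taylor's formula gives

$$|x-\Phi(s+t,u(s+t))|^2=\big(a-u(s+t)+u(s)\big)^2+t^2\big(1+O(\bar a+|t|)\big).$$

A minimizing $t$ satisfies $|t|\le C|a|$. Comparison with $t=0$ then gives $t^2/2\le2|a|\Lambda|t|$, that is, $|t|\le4\Lambda|a|$. On this range, the right side equals

$$a^2-2au'(s)t+t^2+O\big(\bar a^2\epsilon\,\omega(s)+\bar a^3\epsilon^2\big),$$

where $\omega(s)$ is the variation of $u'$ on $[s-C\epsilon\bar a,s+C\epsilon\bar a]$. Hence $\Delta(f,x)=a^2(1-u'(s)^2)$, up to the same error. By Fubini's theorem, $\int\omega\,ds\le C\epsilon\bar a$. The integrated error is thus $O(\epsilon^2(\sigma+\epsilon^2)^3)$. This is $o(\epsilon^5)$, because $\sigma\le\epsilon^{5/4}$.

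By (5), the density of $X$ in the coordinates $(s,z)$ has moments in $z$ of orders $0$, $1$ and $2$ equal to

$$p+O(\sigma^2),\qquad-\tfrac12pc\sigma^2+O(\sigma^3),\qquad p\sigma^2+O(\sigma^4).$$

Together with (7), this yields

$$\Delta(f)-\Delta(g)=\int p\,(u^2+c\sigma^2u-\sigma^2u'^2)\,ds+o(\|u\|_2^2+\sigma^4). \tag{8}$$

For $f=f_\sigma$ the left side is nonpositive. Then (7) gives $\|u\|_2=O(\sigma^2)$, and so $\epsilon=O(\sigma^{4/5})$.

Whenever $\|u\|_2=O(\sigma^2)$, setting $v=u+c\sigma^2/2$ turns (8) into

$$\Delta(f)-\Delta(g)=\mathcal E(v)-\frac32\sigma^4\!\int c^2p+o(\sigma^4),\qquad\mathcal E(v)=\int p\Big(v^2-\sigma^2v'^2+\frac54c^2\sigma^4\Big). \tag{9}$$

**Step 3: a competitor.** Put $\beta=\sqrt{30}/2$. Let $W_*$ be the $2\beta$-periodic function equal to $5/4-x^2/2$ on $[-\beta,\beta]$. Then

$$W_*(\pm\beta)=-\frac52,\qquad\int_{-\beta}^\beta\Big(W_*^2-W_*'^2+\frac54\Big)dx=0.$$

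Inscribe a polygon in the convex curve $g-3c\sigma^2N$, with $\lceil L/(2\beta\sigma)\rceil$ vertices equally spaced in $s$. At its vertices, $v=-\frac52c\sigma^2$. By (6), on the side centered at $s$, the function $x\mapsto v(s+\sigma x)/(c(s)\sigma^2)$ is uniformly $C^1$-close to $W_*$. So $\mathcal E(v)=o(\sigma^4)$ for this polygon.

From now on $f=f_\sigma$. By (9) and minimality,

$$\mathcal E(v)\le o(\sigma^4). \tag{10}$$

**Step 4: a first bound on the number of vertices.** Let $t$ denote arc length on $f$. By convexity, $V(t)$ contains the outer normal ray. By (5) and (7), $\rho\ge1/(C\sigma)$ on the initial part of this ray of length $\sigma$.

Also $|f(S)-Y|\le2\sigma|\xi|+\|u\|_\infty$. Conditioning on $\xi$ gives $\mathbb P\{S\in J\}\le C(|J|+\sigma)$ for every interval $J$. By Lemma 5.3, an interval containing five bending points has length at least $\sigma/C$. Hence $f$ is a polygon, and

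$$\text{every arc of }f\text{ of length }\sigma\text{ contains at most }C\text{ vertices.} \tag{11}$$

**Step 5: the sharp lower bound.** The following inequality identifies the optimal half side.

**Lemma 5.6.** *Let $W$ be continuous, piecewise smooth and strictly decreasing on $[0,l]$, with $W'(0)=0$ and $W''\ge-1$ as measures. Put $M=W(0)$, $y=\sqrt{2(M-W)}$ and $\bar y=y(l)$. Then $0\le y'\le1$, and*

$$E(W):=\int_0^l\Big(W^2-W'^2+\frac54\Big)\ge\bar y\Big(M-\frac{\bar y^2}6\Big)^2+\frac{\bar y}{45}\Big(\bar y^2-\frac{15}2\Big)^2+\frac54(l-\bar y).$$

*Proof.* Since $W'\le0$ and $W''\ge-1$, the function $W'^2/2+W$ is nonincreasing. So $|W'|\le y$. As $W'=-yy'$, this means $0\le y'\le1$. Consequently,

$$W^2-W'^2+\tfrac54\ge\big((M-y^2/2)^2-y^2+\tfrac54\big)\,y'+\tfrac54(1-y').$$

Integrate and complete the squares. ∎

In particular, if $E(W)/l\to0$, then $\bar y\to\beta$, $l\to\beta$ and $M\to5/4$. Since $0\le x-y(x)\le l-\bar y$, it follows that $W-W_*\to0$ uniformly on $[0,l]$.

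By (6), $v$ is strictly concave on each side, and $v'$ jumps upward at vertices. Cut the circle at the local extrema of $v$. This gives finitely many *pieces* $I$ on which $v$ is strictly monotone. One end $s_I$ of each piece is a local maximum, and $v'(s_I)=0$.

Call a piece *long* if $|I|>\sigma^{1/5}$, and *short* otherwise. On any piece,

$$\int_Iv'^2\le2\|v\|_\infty\|v'\|_\infty=O(\sigma^{12/5}).$$

So the long pieces contribute $O(\sigma^{21/5})=o(\sigma^4)$ to $\sigma^2\int v'^2$.

On a short piece, let $c_I$ be the supremum of $-v''$ away from the vertices. Then $c_I=c(s_I)+o(1)$. Lemma 5.6 applies to $W_I(x)=v(s_I\pm\sigma x)/(c_I\sigma^2)$, with $l_I=|I|/\sigma$. Since $\int(v^2+\sigma^2v'^2)=O(\sigma^4)$, freezing the coefficients on the short pieces costs $o(\sigma^4)$ in total. Hence

$$\mathcal E(v)\ge\frac{\sigma^4}{C}\Big(\sigma\sum_{I\text{ short}}E(W_I)+\sum_{I\text{ long}}|I|\Big)-o(\sigma^4). \tag{12}$$

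The bracket is nonnegative, so (9), (10) and (12) prove (2).

**Step 6: local limits.** By (10), the bracket in (12) is at most $\eta^4$, for some $\eta=\eta_\sigma\to0$ with $\eta\ge\sqrt\sigma$. Let $\mathcal B$ be the union of the long pieces and of the short pieces with $E(W_I)>\eta\,l_I$. Then $|\mathcal B|\le2\eta^3$. Call $s$ *typical* if

$$\big|\mathcal B\cap[s-\sigma/\eta,\,s+\sigma/\eta]\big|\le\eta\sigma .$$

By Fubini's theorem and Markov's inequality, the other points have measure at most $4\eta$.

Take any sequence $\sigma\to0$ and typical points $s_\sigma$. Put $\bar c=c(s_\sigma)$, $\bar p=p(s_\sigma)$ and

$$W_\sigma(x)=\frac{v(s_\sigma+\sigma x)}{\bar c\,\sigma^2}.$$

Until Step 8, we work on bounded ranges of $x$ and pass freely to subsequences.

We have $W_\sigma''\ge-1-o(1)$, and $|W_\sigma|\le3$ outside a set of vanishing measure. So the $W_\sigma$ are locally uniformly Lipschitz. In particular, $u=O(\sigma^2)$ and $u'=O(\sigma)$ on these ranges. The pieces outside $\mathcal B$ converge to half arches of $W_*$, and the gaps between them vanish. Continuity of the limit forces rising and falling half arches to alternate. Thus $W_\sigma$ converges locally uniformly to a translate of $W_*$. We shift the origin so that the limit is $W_*$.

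Let the vertices have rescaled positions $x_i$ and turning angles $\alpha_i$. Taking second derivatives and using (6), we get the vague convergence

$$\sum_i\frac{\alpha_i}{\bar c\,\sigma}\,\delta_{x_i}\longrightarrow2\beta\sum_{j\in\mathbb Z}\delta_{(2j+1)\beta}. \tag{13}$$

By (11), each odd multiple of $\beta$ is the limit of a vertex with angle at least $\sigma/C$. Call these the *main* vertices.

**Step 7: there are no other vertices.** The value of $\Delta$ does not detect very small angles or very short sides, so we use the first-order condition of Lemma 5.1.

Let $f(t)$ lie inside a side with outer normal $\nu$. Let $D(t)$ be the radius of the largest inscribed disc tangent at $f(t)$. The points projecting to $f(t)$ are the $f(t)+z\nu$ with $z\ge-D(t)$. The points projecting to a vertex $f(t_i)$ form an outer sector of angle $\alpha_i$. At all these points, $\rho\le C\sigma^{-1}e^{-z^2/(8\sigma^2)}$, where $|z|$ is the distance to $f$. Therefore

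$$\mathbb E\langle R,w(S)\rangle=\int F(t)\langle\nu,w(t)\rangle\,dt+O\Big(\sigma^2\sum_i\alpha_i|w(t_i)|\Big), \tag{14}$$

where $F(t)=\int_{-D(t)}^\infty z\,\rho(f(t)+z\nu)\,dz$.

Let $Z=\sigma\ln(1/\sigma)$ and $f(t)=\Phi(s,u(s))$. For $|z|\le Z$, the point $f(t)+z\nu$ has normal coordinates $\big(s+O(\sigma|z|),\ u-z+O(\sigma^2|z|)\big)$. So (5) gives

$$\rho(f(t)+z\nu)=p\,\varphi_\sigma(z)\big[1+z(u/\sigma^2-c/2)+O(\sigma^2+z^2)\big].$$

It follows that $F=F_0+F_1$, where

$$F_0=\bar p\,\bar c\,\sigma^2\big(W_*(x)-1+o(1)\big),\qquad F_1=\int_0^Z\mathbf 1_{\{D(t)<z\}}\,z\,\rho(f(t)-z\nu)\,dz\ge0 .$$

*Main vertices are isolated.* Consider a side of length $h=O(\sigma)$ that starts at $t=0$ from a main vertex of angle $\alpha$. Let $\phi$ be concave and piecewise affine on this side, and zero at its ends. Pushing the side outward by $\varepsilon\phi$ preserves convexity for small $\varepsilon>0$. So $\int F\phi\le0$. Letting $\phi\uparrow1$ gives $\int_0^hF_1\le C\sigma^2h$.

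Now $D(t)\le t\cot(\alpha/2)\le2t/\alpha$. Hence $F_1\ge\sigma/C$ for $t\le\alpha\sigma/2$, and

$$\min(h,\alpha\sigma/2)\le C\sigma h .$$

For small $\sigma$, this forces $h\ge\alpha/C\ge\sigma/C$. The same holds for the other side at that vertex. So no other vertex converges to an odd multiple of $\beta$. By (13), all other vertices have angle $o(\sigma)$.

*No vertex lies between two main vertices.* Suppose that, along a subsequence, there is a further vertex between the main vertices near $-\beta$ and $\beta$. Its position converges to some $x_0\in(-\beta,\beta)$.

View this arc as a graph over its chord. Let $\phi$ be the hat function that equals $1$ at the further vertex and $0$ at the two main vertices. Adding $\varepsilon\phi$ to the graph preserves convexity for small $\varepsilon$ of either sign. So the left side of (14) vanishes for this variation. The sector terms are $o(\sigma^3)$.

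We claim that $\int F_1\phi=o(\sigma^3)$ as well. Suppose that $D(t)<z\le Z$. Then some point $f(t')$ lies inside the inner disc of radius $z$ tangent at $f(t)$. Thus

$$|f(t')-f(t)|^2<2z\,\langle f(t)-f(t'),\nu\rangle\le2z\,|t-t'|\,\Theta,$$

where $\Theta$ is the total angle between $t$ and $t'$. Hence $|t-t'|\le Cz\Theta$. Since $\Theta\le C(\Lambda+|t-t'|)$, we get $|t-t'|\le CZ\Lambda=o(\sigma)$. By (11), some vertex between $t$ and $t'$ therefore satisfies $|t-t_i|\le Cz\alpha_i$.

Vertices that are not main thus account for a set of $t$ of measure $o(z\sigma)$. Main vertices account for a set of measure $O(z\sigma)$, on which $\phi=O(z)$. So $\int\phi\,\mathbf 1_{\{D<z\}}\,dt=o(z\sigma)$, uniformly in $z\le Z$. Integration against $Cz\varphi_\sigma(z)\,dz$ proves the claim.

Dividing (14) by $\bar p\,\bar c\,\sigma^3$ and passing to the limit gives

$$\int_{-\beta}^\beta(W_*-1)\,\phi\,dx=0,$$

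where $\phi$ now denotes the hat function with peak at $x_0$. However, $W_*-1=G''$ for

$$G(x)=\frac1{24}(\beta^2-x^2)\Big(x^2+\frac92\Big).$$

Integrating by parts, the integral equals

$$-G(x_0)\Big(\frac1{\beta-x_0}+\frac1{\beta+x_0}\Big)<0 .$$

This is a contradiction.

**Step 8: the count.** Steps 6 and 7 apply to every sequence of typical points. Hence every side containing a typical point has length $(2\beta+o(1))\sigma$, uniformly, and so do its two neighbors.

The sides containing no typical point form runs of total length $o(1)$. Each run begins with one of those neighbors, so it has length at least $\sigma$. By (11), the runs contain $o(1/\sigma)$ sides altogether. Since the length of $f$ tends to $L$, we conclude that $k_\sigma\sim L/(2\beta\sigma)=L/(\sqrt{30}\,\sigma)$. ∎

### 5.5 Proof of Theorem 4.1

The curves of $\mathcal F$ have uniformly bounded length. Their images form a compact set for the Hausdorff distance $d_H$, with $\varepsilon$-entropy $O(1/\varepsilon)$. Moreover,

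$$|\Delta(f,x)-\Delta(\tilde f,x)|\le C(1+|x|)\,d_H(f,\tilde f).$$

So the class $\{\Delta(f,\cdot):f\in\mathcal F\}$ has a finite $L^2$ bracketing integral, and is therefore Donsker (van der Vaart and Wellner [18, Theorems 2.5.6 and 2.7.11]). Consequently, $\mathbb G_n=\sqrt n(\Delta_n-\Delta)$ is uniformly bounded in probability and asymptotically equicontinuous for $d_H$.

Put $\tilde f=\hat f_{\hat k}$. If $f^\star$ is a principal curve with at most $k$ segments, the definition of $\hat k$ gives

$$\psi(\hat k)+\sqrt n\,\big(\Delta(\tilde f)-\Delta(f^\star)\big)\le\psi(k)+\mathbb G_n(f^\star)-\mathbb G_n(\tilde f). \tag{15}$$

Taking $k=k_-$ shows that $\hat k$ is bounded in probability, and that $\Delta(\tilde f)\to\min_{\mathcal F}\Delta$ in probability.

The polygonal members of $\mathcal F$ with fewer than $k_-$ segments form a compact set containing no principal curve. Hence $\mathbb P\{\hat k<k_-\}\to0$.

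Finally, suppose that $k_+<\infty$. By compactness, there are random principal curves $f_n^\star$ with $d_H(\tilde f,f_n^\star)\to0$ in probability. Apply (15) with $f^\star=f_n^\star$ and $k=k_+$. Equicontinuity gives $\psi(\hat k)\le\psi(k_+)+o_{\mathbb P}(1)$. Since $\psi$ is strictly increasing, $\mathbb P\{\hat k>k_+\}\to0$. The assertion on model (1) follows from Theorem 3.1. ∎
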